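\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hi}{\mathcal{H}}
\newcommand{\la}{\lambda}
\newcommand{\be}{\beta}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Forward-backward-forward method with optimal rate for bilevel equilibrium problem under smooth saddle point constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a monotone equilibrium problem over the saddle points of a convex-concave function with Lipschitz gradient, on a bounded closed convex subset of a real Hilbert space. We give a forward-backward-forward algorithm whose averaged output has duality gap at most $\delta$ and upper-level Minty gap at most $\ep$, the second bound being one-sided. It needs $O(1/\delta+\log(1/\ep)\log\log(1/\ep))$ iterations if the upper level is handled by its resolvent, and $O(1/\delta+1/\ep)$ iterations if the upper level is a Lipschitz operator handled by forward steps. Existing penalty methods, which allow general monotone lower levels, guarantee $O(1/(\delta\ep))$. No error bound, Fitzpatrick condition, Lagrange multiplier or strong monotonicity is assumed. The resulting rate $O(1/N)$ on both levels is optimal among deterministic first-order methods in Hilbert space. If the duality gap is replaced by the residual, no such method has a common rate better than $N^{-1/2}$.
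\end{abstract}

\section{Introduction}\label{sec:intro}

Throughout, $\hi$ is a real Hilbert space and $K\subset\hi$ is non-empty, bounded, closed and convex. For a bifunction $f:K\times K\to\R$, the equilibrium problem of Blum and Oettli \cite{BO} asks for a point of
\[
S_f:=\{x\in K: f(x,y)\geq0,~\forall y\in K\}.
\]
A second bifunction $g$ can be used to select among these points. This leads to the bilevel equilibrium problem (BEP):
\begin{equation}\label{bep}
\text{find } x\in S_f \text{ with } g(x,y)\geq0,~\forall y\in S_f.
\end{equation}
We write $S$ for its solution set. The case of main interest here is the saddle point constraint, where $S_f$ is the set of equilibria of a convex-concave zero-sum game.

Problem \eqref{bep} goes back to Chadli et al. \cite{CCR}, and Moudafi \cite{Mou} treated it by a proximal method. Bo\c{t} and Csetnek \cite{BC} combined penalization with the forward-backward-forward (FBF) splitting of Tseng \cite{Tseng}. Mittal, Gautam and Vetrivel \cite{MGV} proposed an FBF method for \eqref{bep} with $f(x,y)=\ip{Bx}{y-x}$, where $B$ is monotone and $L$-Lipschitz, and applied it to bilinear saddle point constraints. Their iteration is
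\begin{equation}\label{mgv}
y_n=J^g_{\la_n}(x_n-\la_n\be_nBx_n),\qquad x_{n+1}=y_n+\la_n\be_n(Bx_n-By_n).
\end{equation}
Besides a summability condition on the Fitzpatrick transform, their theorem asks for $\limsup\la_n\be_n<1/L$, $\liminf\la_n>0$ and $\be_n\to\infty$. These three requirements cannot hold together. The penalty has to grow to enforce the constraint, and the step on the upper level then has to shrink.

The same conflict appears in the known rates. For merely monotone Lipschitz data and any $b\in(0,1)$, Samadi and Yousefian \cite{SY} bound the lower-level gap by $O(N^{-b})$ and the upper-level gap by $O(N^{-(1-b)})$ after $N$ iterations. Dvurechensky et al. \cite{DMSS} obtained these exponents for composite problems in Hilbert space; see also Cortild et al. \cite{CMS}. Recently, Bo\c{t} et al. \cite{BCCH} obtained them with the last-iterate residual on the lower level, under a Fitzpatrick condition. Thus accuracies $\delta$ and $\ep$ on the two levels cost $O(1/(\delta\ep))$ iterations, and the common rate is $N^{-1/2}$. The faster rates in \cite{SY,DMSS,CMS} need strong monotonicity or weak sharpness. When the upper level is a convex objective, level-set methods for convex constraints lose only logarithmic factors \cite{ABDFR,ZCXZ}, but they search over objective values, which a monotone bifunction does not have. For variational inequalities with smooth convex constraints, Boob et al. \cite{BDK} have the rate $O(1/N)$ with constants depending on a Lagrange multiplier, which need not exist for \eqref{bep}.

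It is natural to ask whether selecting a saddle point is harder than finding one. For games with Lipschitz gradient, and with the duality gap as the measure, we show that it is not. Theorem~\ref{thm:main} replaces the product $1/(\delta\ep)$ by a sum and gives the rate $O(1/N)$ on both levels, with no logarithmic factor and no geometric assumption. Theorem~\ref{thm:lower} shows that this rate is optimal for deterministic first-order methods. Theorem~\ref{thm:residual} shows that the choice of measure matters: for the residual, the barrier $N^{-1/2}$ remains even under a saddle point constraint. Our upper bounds concern an averaged point, and the bound on the upper-level gap is one-sided, as in \cite{SY}. They do not cover a general nonlinear monotone operator $B$.

The method has two ingredients. First, we penalize by the duality gap, which brings in a second copy of the variable. Gap functions were used as penalties by Marcotte and Zhu \cite{MZ}, and the related idea of perturbing only one player of a bilinear game is due to Abe et al. \cite{Abe}. The correct size of the penalty is unknown, and a search over a geometric grid of candidates would multiply the cost. The second and main ingredient removes this loss: all the candidates share a single FBF step, taken at a suitable barycenter of their iterates. Sharing one gradient through a tilted exponentially weighted average is an idea from the MetaGrad algorithm of van Erven and Koolen \cite{MetaGrad}. Our count of iterations is a weighted majority argument \cite{LW}, as in binary search with errors \cite{Rivest}. We view the FBF step as an inexact proximal step, following Solodov and Svaiter \cite{SS}, and the final averages as accuracy certificates, following Nemirovski et al. \cite{NOR}.

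Section~\ref{sec:prelim} fixes the setting and the gap functions. Section~\ref{sec:rate} presents the algorithm and proves its rate. Section~\ref{sec:lower} contains the two lower bounds. In Section~\ref{sec:appl}, the result is applied to convex constraints without a qualification condition and to bilinear games.

\section{Preliminaries}\label{sec:prelim}

This section recalls two standard facts and describes the problems that we treat. The projection onto a closed convex set $C$ is written $P_C$.

\begin{definition}\label{def:adm}
Let $C\subset\hi$ be non-empty, closed and convex. We call $g:C\times C\to\R$ \emph{admissible} if, for all $x,y,z\in C$,
\begin{enumerate}
\item[(i)] $g(x,y)+g(y,x)\leq0$;
\item[(ii)] $\limsup_{t\downarrow0}g(tz+(1-t)x,y)\leq g(x,y)$;
\item[(iii)] $g(x,x)=0$, and $g(x,\cdot)$ is convex and lower semicontinuous.
\end{enumerate}
\end{definition}

\begin{lemma}[\cite{BO,CH}]\label{lem:basic}
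Let $g$ be admissible on $C$.
\begin{enumerate}
\item[(i)] A point $x\in C$ satisfies $g(x,y)\geq0$ for all $y\in C$ if and only if $g(y,x)\leq0$ for all $y\in C$.
\item[(ii)] For every $\la>0$ and $x\in\hi$, there is a unique $y=:J^g_\la(x)\in C$ such that
\[
\la g(y,u)+\ip{y-x}{u-y}\geq0,~\forall u\in C.
\]
\end{enumerate}
\end{lemma}

\begin{definition}\label{def:type}
Let $W$ be a non-empty, bounded, closed and convex subset of a real Hilbert space $\hi'$, and let $\Phi$ be a real function which is differentiable on a neighborhood of $K\times W$. The lower level is of \emph{saddle type}, with kernel $\Phi$ and constant $L>0$, if
\begin{enumerate}
\item[(i)] on $K\times W$, the function $\Phi(x,w)$ is convex in $x$ and concave in $w$, and $\nabla\Phi$ is $L$-Lipschitz;
\item[(ii)] $\theta(x):=\sup_{w\in W}\Phi(x,w)$ is non-negative on $K$, and $S_f=\{x\in K:\theta(x)=0\}\neq\emptyset$.
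\end{enumerate}
\end{definition}

\begin{example}\label{ex:saddle}
Let $K=U\times V\subset\hi_1\times\hi_2$, and let $\Gamma$ be convex-concave with $L$-Lipschitz gradient on $K$. For $x=(x',x'')$ and $w=(w',w'')$ in $K$, put
\[
f(x,w)=\Gamma(w',x'')-\Gamma(x',w''),\qquad Bx=(\nabla_1\Gamma(x),-\nabla_2\Gamma(x)).
\]
Then $S_f$ is the set of saddle points of $\Gamma$, which is non-empty by the minimax theorem. Definition~\ref{def:type} holds with $W=K$, $\Phi(x,w)=f(w,x)$ and the same $L$, and
\[
\theta(x)=\max_{w''\in V}\Gamma(x',w'')-\min_{w'\in U}\Gamma(w',x'')
\]
is the duality gap. The gradient inequality gives $\ip{Bw}{x-w}\leq\Phi(x,w)$, with equality if $\Gamma$ is affine in each argument. Hence $\theta$ dominates the lower-level Minty gap $\sup_{w\in K}\ip{Bw}{x-w}$ used in \cite{SY,DMSS}.
\end{example}

The error on the upper level is measured by the Minty gap
\[
G(x):=\sup_{u\in S_f}g(u,x),\qquad x\in K.
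\]
It can be negative outside $S_f$.

\begin{lemma}\label{lem:gap}
Let the lower level be of saddle type and let $g$ be admissible on $K$. Then $\theta$ and $G$ are convex and weakly lower semicontinuous on $K$, the function $G$ is bounded below, and
\[
S=\{x\in K:\theta(x)\leq0,~G(x)\leq0\}.
\]
\end{lemma}

\begin{proof}
Both functions are suprema of convex lower semicontinuous functions. In particular, $S_f$ is closed and convex, and Lemma~\ref{lem:basic}(i) with $C=S_f$ gives the description of $S$. For any $u\in S_f$ we have $G\geq g(u,\cdot)$. This function has a continuous affine minorant, and $K$ is bounded.
\end{proof}

\section{Convergence rate of Forward-backward-forward method with shared penalties}\label{sec:rate}

In this section, we work under the following conditions:
\begin{itemize}
\item the lower level is of saddle type, and $D>0$ bounds the diameters of $K$ and $W$;
\item $g(x,y)=g_0(x,y)+\ip{Ax}{y-x}$, where $g_0$ is admissible on $K$ and $A:K\to\hi$ is monotone and $L_A$-Lipschitz, $L_A\geq0$;
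\item $\delta,\ep>0$ are given, together with a number $M\geq\ep$ such that $G\geq-M$ on $K$.
\end{itemize}
The part $g_0$ is handled by its resolvent and $A$ by forward steps; either may be zero. A number $M$ exists by Lemma~\ref{lem:gap}. It enters only through a logarithm, so a crude bound is enough. Set
\begin{equation}\label{param}
\eta=\frac{\delta}{4},\quad m=2+\Big\lceil\log_2\frac{M}{\ep}\Big\rceil,\quad \rho_i=\frac{2^{i-1}\ep}{\eta}~~(1\leq i\leq m),\quad \gamma=\Big(L+\frac{L_A}{\rho_1}\Big)^{-1},\quad \Delta=\frac{D^2}{\gamma}.
\end{equation}
The numbers $\rho_i$ are the candidate penalties. For $\be\geq\rho_1$ and $(x,w)\in K\times W$, define
\[
T_\be(x,w)=\big(T^1_\be(x,w),T^2_\be(x,w)\big):=\Big(\nabla_x\Phi(x,w)+\frac1\be Ax,\;-\nabla_w\Phi(x,w)\Big),
\]
and extend $T_\be$ to $\hi\times\hi'$ by composing it with $P_{K\times W}$. This operator is $(1/\gamma)$-Lipschitz.

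Each candidate $i$ keeps a point $(\xi_i,\omega_i)$, a credit $C_i$, and the set $I_i$ of iterations in which it has moved. It retires when its credit reaches $\Delta$.

\begin{algo}[FBF algorithm with shared penalties]\label{alg}\leavevmode

\smallskip\noindent
\textbf{Initialization}: Choose $(x_0,w_0)\in K\times W$. Put $(\xi_i,\omega_i)=(x_0,w_0)$, $C_i=0$ and $I_i=\emptyset$ for $1\leq i\leq m$, and put $n=1$.

\smallskip\noindent
\textbf{Step 1}: Let $\mathcal{A}_n=\{i:C_i<\Delta\}$. If this set is empty, go to Step 4. Otherwise, let $(\mu_n^i)_{i\in\mathcal{A}_n}$ be the probability vector proportional to $m^{-C_i/\Delta}$. Choose $\be_n>0$ so that
\begin{equation}\label{balance}
a_n^i:=\frac{\be_n}{\be_n+\rho_i},\quad b_n^i:=\frac{\rho_i}{\be_n+\rho_i}
\quad\text{satisfy}\quad
\sum_{i\in\mathcal{A}_n}\mu_n^ia_n^i=\sum_{i\in\mathcal{A}_n}\mu_n^ib_n^i=\frac12 .
\end{equation}
Set $\la_n=\gamma/\be_n$ and
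\begin{equation}\label{bary}
x_n=2\sum_{i\in\mathcal{A}_n}\mu_n^ia_n^i\,\xi_i,\qquad w_n=2\sum_{i\in\mathcal{A}_n}\mu_n^ib_n^i\,\omega_i .
\end{equation}

\noindent
\textbf{Step 2}: Take one FBF step from $z_n=(x_n,w_n)$, that is, compute
\begin{gather*}
y_n=J^{g_0}_{\la_n}\big(x_n-\gamma T^1_{\be_n}z_n\big),\qquad v_n=P_W\big(w_n-\gamma T^2_{\be_n}z_n\big),\qquad \zeta_n=(y_n,v_n),\\
z_n^+=\zeta_n+\gamma\big(T_{\be_n}z_n-T_{\be_n}\zeta_n\big).
\end{gather*}
Put $(p_n,q_n)=(z_n-z_n^+)/\gamma$ and $\varphi_n=\Phi(y_n,v_n)$.

\smallskip\noindent
\textbf{Step 3}: For each $i\in\mathcal{A}_n$, define
\begin{align}
\ell_n^i(x,w)&=a_n^i\big[\varphi_n+\ip{p_n}{x-y_n}\big]+b_n^i\big[\eta-\varphi_n+\ip{q_n}{w-v_n}\big],\label{ell}\\
c_n^i&=\ell_n^i(\xi_i,\omega_i)-\frac\gamma2\big\|(a_n^ip_n,\,b_n^iq_n)\big\|^2.\label{credit}
\end{align}
If $c_n^i>0$, replace $(\xi_i,\omega_i)$ by $(\xi_i,\omega_i)-\gamma(a_n^ip_n,b_n^iq_n)$, add $c_n^i$ to $C_i$, and add $n$ to $I_i$. If $c_n^i\leq0$, leave candidate $i$ unchanged. After treating all $i$, increase $n$ by one and return to Step 1.

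\smallskip\noindent
\textbf{Step 4}: For $1\leq i\leq m$, put $\sigma_i=\sum_{n\in I_i}b_n^i$ and
\[
\bar y_i=\frac1{\sigma_i}\sum_{n\in I_i}b_n^iy_n,\qquad
t_i=\max_{\|w-w_0\|\leq D}\ \frac1{\sigma_i}\sum_{n\in I_i}b_n^i\big[\varphi_n+\ip{q_n}{v_n-w}\big].
\]
Let $j$ be the least index with $t_j\leq2\eta$. If $j=1$, return $\bar x=\bar y_1$. Otherwise, return
\[
\bar x=\tau\bar y_{j-1}+(1-\tau)\bar y_j,\qquad \tau=\frac{2\eta}{t_{j-1}+\eta}.
\]
\end{algo}

Since $a_n^i+b_n^i=1$, condition \eqref{balance} is one scalar equation. Its first sum is continuous and strictly increasing in $\be_n$, at most $1/2$ at $\rho_1$, and at least $1/2$ at $\rho_m$. So $\be_n$ exists, is unique and lies in $[\rho_1,\rho_m]$. The number $t_i$ is the maximum of an affine function over a ball, and is obtained in closed form from running sums.

One iteration uses two evaluations of $\nabla\Phi$ and of $A$, one value of $\Phi$, one resolvent and three projections. These counts do not depend on $m$. The remaining work is the scalar equation and $O(m)$ vector operations, and $O(m)$ vectors are stored.

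\begin{proposition}\label{prop:step}
In every iteration $n$ of Algorithm~\ref{alg}, the following estimates hold.
\begin{enumerate}
\item[(i)] $\ip{p_n}{y_n-u}\geq\varphi_n+g(u,y_n)/\be_n$ for all $u\in S_f$.
\item[(ii)] $\ip{q_n}{v_n-w}\geq\Phi(y_n,w)-\varphi_n$ for all $w\in W$.
\item[(iii)] $\sum_{i\in\mathcal{A}_n}\mu_n^ic_n^i\geq\eta/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
We drop the index $n$ and write $T=T_\be$. By Step 2,
\begin{equation}\label{pq}
(p,q)-T\zeta=\frac1\gamma(z-\zeta)-Tz.
\end{equation}

(i) Let $u\in S_f$. Lemma~\ref{lem:basic}(ii), relation \eqref{pq} and the monotonicity of $g_0$ give
\[
\ip{p-T^1\zeta}{y-u}\geq-\frac1\be g_0(y,u)\geq\frac1\be g_0(u,y).
\]
As $\zeta\in K\times W$, the convexity of $\Phi(\cdot,v)$ and the monotonicity of $A$ give
\[
\ip{T^1\zeta}{y-u}\geq\varphi-\Phi(u,v)+\frac1\be\ip{Au}{y-u}.
\]
Add the two inequalities and use $\Phi(u,v)\leq\theta(u)=0$.

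(ii) Let $w\in W$. By \eqref{pq} and the characterization of $P_W$, we have $\ip{q-T^2\zeta}{v-w}\geq0$. By the concavity of $\Phi(y,\cdot)$, we have $\ip{T^2\zeta}{v-w}\geq\Phi(y,w)-\varphi$. Their sum is (ii).

(iii) By \eqref{pq}, $\|z-\zeta-\gamma(p,q)\|=\gamma\|Tz-T\zeta\|\leq\|z-\zeta\|$. Squaring, we obtain
\begin{equation}\label{fbf}
\ip{p}{x-y}+\ip{q}{w-v}\geq\frac\gamma2\big(\|p\|^2+\|q\|^2\big),
\end{equation}
where $z=(x,w)$. Now average \eqref{ell} at the points $(\xi_i,\omega_i)$. The terms in $\varphi$ cancel by \eqref{balance}, and \eqref{bary} and \eqref{fbf} yield
\[
\sum_i\mu^i\ell^i(\xi_i,\omega_i)=\frac12\big[\eta+\ip{p}{x-y}+\ip{q}{w-v}\big]\geq\frac\eta2+\frac\gamma4\big(\|p\|^2+\|q\|^2\big).
\]
Since $(a^i)^2\leq a^i$ and $(b^i)^2\leq b^i$, condition \eqref{balance} also gives
\[
\frac\gamma2\sum_i\mu^i\big\|(a^ip,b^iq)\big\|^2\leq\frac\gamma4\big(\|p\|^2+\|q\|^2\big).
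\]
Subtracting proves (iii).
\end{proof}

Part (iii) says that one step earns a fixed amount of credit on average. The weights favor the candidates that are behind, so all of them retire in about the time that a single one would need.

\begin{corollary}\label{cor:main}
Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(i)] Step 4 is reached after at most $8\Delta/\eta+m(1+\ln m)+1$ iterations.
\item[(ii)] For every $i$, we have $\sigma_i>0$, $\bar y_i\in K$ and
\begin{equation}\label{cert}
0\leq\theta(\bar y_i)\leq t_i,\qquad G(\bar y_i)\leq\rho_i(\eta-t_i).
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Put $h=\Delta/\ln m$, so that $m^{-C_i/\Delta}=e^{-C_i/h}$. Call iteration $n$ \emph{large} if $c_n^i>h$ for some $i\in\mathcal{A}_n$, and \emph{regular} otherwise. Credits never decrease. If candidate $i$ receives $k$ increments greater than $h$, then before the last of them $(k-1)h\leq C_i<\Delta$, so $k<1+\ln m$. Hence there are at most $m(1+\ln m)$ large iterations.

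Let $\Psi_n=\sum_{i\in\mathcal{A}_n}e^{-C_i/h}$, with the credits taken at the start of iteration $n$. This sequence is non-increasing, $\Psi_1=m$, and $\Psi_n>1/m$ whenever $\mathcal{A}_n\neq\emptyset$. We have $e^{-s}\leq1-s/2$ for $s\in[0,1]$. Therefore, in a regular iteration, Proposition~\ref{prop:step}(iii) gives
\[
\frac{\Psi_{n+1}}{\Psi_n}\leq\sum_{i\in\mathcal{A}_n}\mu_n^i\,e^{-[c_n^i]_+/h}
\leq1-\frac1{2h}\sum_{i\in\mathcal{A}_n}\mu_n^i[c_n^i]_+\leq e^{-\eta/(4h)},
\]
where $[s]_+=\max\{s,0\}$. If an iteration is executed after $k$ regular ones, then $me^{-k\eta/(4h)}>1/m$, that is, $k<8\Delta/\eta$. Thus there are at most $8\Delta/\eta+1$ regular iterations.

(ii) At Step 4 we have $C_i\geq\Delta>0$. So $I_i\neq\emptyset$, $\sigma_i>0$ and $\bar y_i\in K$. For $w\in W$, the convexity of $\Phi(\cdot,w)$ and Proposition~\ref{prop:step}(ii) give
\[
\Phi(\bar y_i,w)\leq\frac1{\sigma_i}\sum_{n\in I_i}b_n^i\big[\varphi_n+\ip{q_n}{v_n-w}\big]\leq t_i,
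\]
because $\|w-w_0\|\leq D$. Together with $\theta\geq0$, this is the first part of \eqref{cert}.

Let $\hat w$ attain the maximum that defines $t_i$. Fix $u\in S_f$ and put $\hat z=(u,\hat w)$. For $n\in I_i$, let $s$ and $s^+$ be the point of candidate $i$ before and after iteration $n$. The function $\ell_n^i$ is affine and $s^+=s-\gamma\nabla\ell_n^i$. Hence, by \eqref{credit},
\[
\|s-\hat z\|^2-\|s^+-\hat z\|^2
=2\gamma\big(\ell_n^i(s)-\ell_n^i(\hat z)\big)-\gamma^2\|\nabla\ell_n^i\|^2
=2\gamma\big(c_n^i-\ell_n^i(\hat z)\big).
\]
The candidate does not move outside $I_i$, so the sum over $I_i$ telescopes:
\[
C_i-\sum_{n\in I_i}\ell_n^i(\hat z)\leq\frac{\|u-x_0\|^2+\|\hat w-w_0\|^2}{2\gamma}\leq\Delta\leq C_i .
\]
Thus $\sum_{n\in I_i}\ell_n^i(\hat z)\geq0$. The weights in \eqref{balance} satisfy
\[
\frac{a_n^i}{\be_n}=\frac{b_n^i}{\rho_i},
\]
which converts the penalty $\be_n$ that was actually used into the candidate's own penalty $\rho_i$. With Proposition~\ref{prop:step}(i), it gives
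\[
\ell_n^i(\hat z)\leq b_n^i\Big[-\frac1{\rho_i}g(u,y_n)+\eta-\varphi_n-\ip{q_n}{v_n-\hat w}\Big].
\]
Sum over $I_i$, divide by $\sigma_i$ and use the convexity of $g(u,\cdot)$. We get $0\leq-g(u,\bar y_i)/\rho_i+\eta-t_i$. Taking the supremum over $u\in S_f$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Under the three conditions at the beginning of this section, Algorithm~\ref{alg} is well defined. It stops after at most
\begin{equation}\label{count}
\frac{32LD^2}{\delta}+\frac{8L_AD^2}{\ep}+m(1+\ln m)+1
\end{equation}
iterations, where $m=2+\lceil\log_2(M/\ep)\rceil$, and its output $\bar x\in K$ satisfies
\[
\theta(\bar x)\leq\delta\qquad\text{and}\qquad G(\bar x)\leq\ep .
\]
\end{theorem}

\begin{proof}
By \eqref{param}, $8\Delta/\eta=8D^2(L/\eta+L_A/\ep)$, so \eqref{count} is Corollary~\ref{cor:main}(i). By \eqref{cert},
\[
\rho_m(t_m-\eta)\leq-G(\bar y_m)\leq M\leq2^{m-1}\ep=\rho_m\eta .
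\]
Hence $t_m\leq2\eta$, and the index $j$ of Step 4 exists.

If $j=1$, then \eqref{cert} gives $\theta(\bar x)\leq2\eta\leq\delta$ and $G(\bar x)\leq\rho_1\eta=\ep$.

If $j>1$, then $t_{j-1}>2\eta$ and so $\tau\in(0,1)$. By the convexity of $\theta$,
\[
\theta(\bar x)\leq\tau t_{j-1}+(1-\tau)t_j\leq2\eta+2\eta=\delta .
\]
By the convexity of $G$, together with $\rho_j=2\rho_{j-1}$ and $t_j\geq0$,
\[
G(\bar x)\leq\tau\rho_{j-1}(\eta-t_{j-1})+2(1-\tau)\rho_{j-1}\eta
=\rho_{j-1}\big[2\eta-\tau(t_{j-1}+\eta)\big]=0 .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:rate}
Assume the first two conditions of this section, and let $M\geq1$ satisfy $G\geq-M$ on $K$.
\begin{enumerate}
\item[(i)] Run Algorithm~\ref{alg} successively with $\delta=\ep=2^{-k}$, $k=1,2,\dots$. After $N$ iterations in total, the most recent output satisfies $\max\{\theta(\bar x),G(\bar x)\}=O(1/N)$. Every weak cluster point of the outputs lies in $S$.
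\item[(ii)] If $A=0$ and $N\geq30$, then one run of at most $N$ iterations gives
\[
\theta(\bar x)\leq\frac{64LD^2}{N},\qquad G(\bar x)\leq 8M\cdot2^{-N/(4\ln N)} .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) In the $k$-th run $m=O(k)$, so by \eqref{count} the first $k+1$ runs take $O(2^k)$ iterations. The statement on cluster points follows from Lemma~\ref{lem:gap}.

(ii) Take $\delta=64LD^2/N$ and $\ep=2^{2-m}M$ with $m=\lfloor N/(4\ln N)\rfloor\geq2$. Then $1+\ln m\leq\ln N$, and \eqref{count} is at most $N/2+N/4+1\leq N$.
\end{proof}

\section{Saddle point constraint from complexity perspective}\label{sec:lower}

In this section, we show that the first two terms of \eqref{count} are necessary, and that the duality gap cannot be replaced by the residual. We use the setting of Example~\ref{ex:saddle}, with $\hi_1=\hi_2=\ell^2$ and with $U$ and $V$ the closed balls of radius $3$ about the origin.

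A \emph{deterministic first-order method with $N$ queries} receives $(\Gamma(x),\nabla\Gamma(x))$ at $N$ points $x\in\hi$, each determined by the earlier answers, and then returns a point $\bar x\in K$. It has unrestricted access to all other data. The next lemma is the usual resisting oracle argument \cite{Nem,OX}. We regard $\hi_1$ and $\hi_2$ as orthogonal subspaces of $\hi$, and fix unit vectors $e_1\in\hi_1$ and $e_2\in\hi_2$.

\begin{lemma}\label{lem:resist}
Let $k\geq N+3$ and let $\Gamma_0:\R^k\to\R$ be differentiable. Suppose that, for $2\leq j\leq k-2$,
\begin{equation}\label{chain}
s_{j+1}=\dots=s_k=0\quad\Longrightarrow\quad\partial_i\Gamma_0(s)=0,~\forall i>j+1.
\end{equation}
Then, for every deterministic first-order method with $N$ queries, the pair $e_1,e_2$ extends to an orthonormal family $e_1,\dots,e_k$, with $e_i\in\hi_1$ for odd $i$ and $e_i\in\hi_2$ for even $i$, such that the output for $\Gamma(x)=\Gamma_0(\ip{x}{e_1},\dots,\ip{x}{e_k})$ satisfies $\ip{\bar x}{e_k}=0$.
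\end{lemma}

\begin{proof}
When the $n$-th query $x^n$ is made, choose a unit vector $e_{n+2}$ in the required subspace, orthogonal to $e_1,\dots,e_{n+1}$ and to $x^1,\dots,x^n$. Put $s=(\ip{x^n}{e_1},\dots,\ip{x^n}{e_{n+1}},0,\dots,0)$, and answer with $\Gamma_0(s)$ and $\sum_{i\leq n+2}\partial_i\Gamma_0(s)e_i$. After the output is known, choose $e_{N+3},\dots,e_k$ in the same way, orthogonal also to $\bar x$. Then $\ip{x^n}{e_i}=0$ for all $i\geq n+2$. By \eqref{chain}, every answer agrees with $(\Gamma,\nabla\Gamma)$.
\end{proof}

\subsection{Optimality of the rate}

The following single-level bound is known \cite{Nem,OX}. We include the short proof.

\begin{theorem}\label{thm:lower}
For every deterministic first-order method with $N$ queries, there is a function $\Gamma$, affine in each argument and with $2$-Lipschitz gradient, for which $\theta(\bar x)\geq1/(N+4)$.
\end{theorem}

\begin{proof}
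Let $k\in\{N+3,N+4\}$ be even. With $s_{k+1}:=0$, apply Lemma~\ref{lem:resist} to
\[
\Gamma_0(s)=\sum_{i\text{ even}}s_i(s_{i-1}-s_{i+1})-\frac{s_1}{\sqrt k}.
\]
Take $w'=k^{-1/2}\sum_{i\text{ odd}}e_i\in U$ and $w''=k^{-1/2}\sum_{i\text{ even}}e_i\in V$. Then $\Gamma(\bar x',w'')=0$ and $\Gamma(w',\bar x'')=\ip{\bar x}{e_k}/\sqrt k-1/k=-1/k$. Hence $\theta(\bar x)\geq1/k$.
\end{proof}

After rescaling, the theorem shows that an order of $LD^2/\delta$ queries is necessary even when $g=0$. The same instance can be placed on the upper level. Take $S_f=K$, $g_0=0$ and $A=B$; then $G$ is the duality gap of $\Gamma$, by Example~\ref{ex:saddle}. So an order of $L_AD^2/\ep$ evaluations of $A$ is necessary as well. In particular, the rate in Corollary~\ref{cor:rate}(i) is optimal.

\subsection{Lower bound for the residual}

The saddle points are also the solutions for the bifunction $\ip{Bx}{w-x}$. Its natural gap is
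\[
\Theta(x):=\sup_{w\in K}\ip{Bx}{x-w},\qquad\text{and}\qquad \theta(x)\leq\Theta(x)\leq D\dist\big(0,Bx+N_K(x)\big),
\]
where $N_K$ is the normal cone. For bilinear games, $\Theta=\theta$. For nonlinear games, the two measures lead to different complexities.

\begin{theorem}\label{thm:residual}
Let $e=e_1/2+e_2$ and $g(x,y)=\ip{e}{x-y}$. Let $\delta>0$ and $0<\ep\leq1/2$. Suppose that a deterministic first-order method with $N\geq1$ queries achieves $\Theta(\bar x)\leq\delta$ and $G(\bar x)\leq\ep$ for every convex-concave $\Gamma$ with $3$-Lipschitz gradient. Then
\[
N+4\geq\frac{1}{4\delta\max\{\delta,\ep\}} .
\]
\end{theorem}

\begin{proof}
Let $\psi$ be the Moreau envelope, with parameter $1$, of $\psi_0(r,t)=\max\{r^2/2,\ t-r-1\}$ on $\R^2$. It is convex with $1$-Lipschitz gradient, and $\nabla\psi(z+d)=d$ whenever $d\in\partial\psi_0(z)$. The first term of the maximum is strictly larger on the line $t=0$, and the second is strictly larger at $(1,3)$. Therefore
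\begin{equation}\label{psi}
\nabla\psi(r,0)=(r/2,0),~\forall r\in\R,\qquad\nabla\psi(0,4)=(-1,1).
\end{equation}
Let $k\in\{N+3,N+4\}$ be odd, and put $\alpha=\max\{2\ep,k^{-1/2}\}\leq1$. For $s\in\R^k$, write $r_i=s_i/\alpha$ for $i=1,2$ and $r_i=\sqrt k\,s_i$ for $i\geq3$. Define
\[
\Gamma_0(s)=\frac1k\Big[\psi(r_1,r_k)+4r_2+\sum_{i\text{ even}}r_i(r_{i-1}-r_{i+1})\Big].
\]
This function is convex in the odd coordinates and affine in the even ones. The bracket has a $3$-Lipschitz gradient in $r$, and the map $s\mapsto r$ has norm at most $\sqrt k$. Thus $\nabla\Gamma_0$ is $3$-Lipschitz. By \eqref{psi}, condition \eqref{chain} holds. Take $\Gamma$ from Lemma~\ref{lem:resist}.

Let $x^*$ be the point in the span of $e_1,\dots,e_k$ with $r=(0,1,4,1,4,\dots,1,4)$. By \eqref{psi}, all partial derivatives vanish there, so $Bx^*=0$. The two components of $x^*$ have squared norms less than $8$ and $2$, and $\ip{x^*}{e_1}=0$. Hence $x^*\in S_f$ and $x^*-e_1\in K$. Since $\ip{e}{x^*}=\alpha$,
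\[
G(\bar x)\geq g(x^*,\bar x)=\alpha-\ip{e}{\bar x}.
\]
At $\bar x$ we have $r_k=0$. The monotonicity of $B$ and \eqref{psi} give
\[
\Theta(\bar x)\geq\ip{B\bar x}{\bar x-x^*+e_1}\geq\ip{B\bar x}{e_1}=\frac{r_1/2+r_2}{k\alpha}=\frac{\ip{e}{\bar x}}{k\alpha^2}.
\]
Combining these estimates, $\alpha\leq\ep+k\alpha^2\delta$. As $\ep\leq\alpha/2$, we get $k\alpha\delta\geq1/2$. This means $k\geq1/(4\delta\ep)$ if $\alpha=2\ep$, and $k\geq1/(4\delta^2)$ otherwise.
\end{proof}

For $\delta\leq\ep$, the product $1/(\delta\ep)$ is thus unavoidable with the residual as the measure. For $\ep=\delta$, Algorithm~\ref{alg} matches the lower bound. Indeed, for $x,w\in K$ and $t\in(0,1]$, the descent lemma gives
\[
\theta(x)\geq\Phi\big(x,x+t(w-x)\big)\geq t\ip{Bx}{x-w}-\frac{LD^2t^2}{2}.
\]
If $\delta\leq LD^2$, the choice $t=\delta/(LD^2)$ shows that $\theta(x)\leq\delta^2/(2LD^2)$ implies $\Theta(x)\leq\delta$. By Theorem~\ref{thm:main}, this takes $O(\delta^{-2})$ iterations. The optimal common rate is therefore $N^{-1}$ for the pair $(\theta,G)$ and $N^{-1/2}$ for the pair $(\Theta,G)$.

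\section{Application to Convex Constraints and Bilinear Saddle Point Problem}\label{sec:appl}

In this section, $g$, $\delta$, $\ep$ and $M$ are as in Section~\ref{sec:rate}. We first consider an equilibrium problem with explicit convex constraints, assuming that they are consistent but no qualification condition.

\begin{corollary}\label{cor:constraints}
Let $h=(h_1,\dots,h_r)$ be differentiable near $K$, with each $h_j$ convex on $K$. Suppose that its derivative is bounded by $L_0>0$ and is $L_1$-Lipschitz on $K$, and that $C=\{x\in K:h(x)\leq0\}$ is non-empty. Take $C$ as the lower-level solution set. With $L=L_0+L_1$ and $D=\max\{\operatorname{diam}K,\sqrt2\}$, Algorithm~\ref{alg} returns, within \eqref{count} iterations, a point $\bar x\in K$ such that
\[
\|[h(\bar x)]_+\|\leq\delta\qquad\text{and}\qquad g(u,\bar x)\leq\ep,~\forall u\in C.
\]
\end{corollary}

\begin{proof}
Take $W=\{w\in\R^r_+:\|w\|\leq1\}$ and $\Phi(x,w)=\ip{w}{h(x)}$. Then $\theta(x)=\|[h(x)]_+\|$, and $C=S_f$ for $f(x,y)=\theta(y)-\theta(x)$. The gradient $(h'(x)^*w,h(x))$ is $(L_0+L_1)$-Lipschitz on $K\times W$. Now apply Theorem~\ref{thm:main}.
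\end{proof}

Next, consider the bilinear constraint of \cite{MGV}, namely Example~\ref{ex:saddle} with
\[
\Gamma(x',x'')=\ip{x'}{Qx''}+\ip{a}{x'}+\ip{b}{x''},
\]
where $Q$ is a matrix. Here $T_\be(x,w)=(Bw+Ax/\be,\ Bx)$ on $K\times K$. When $A=0$, the backward part of Step 2 is
\[
y_n=J^g_{\la_n}\big(x_n-\la_n\be_n\,BP_Kw_n\big),\qquad v_n=P_K\big(w_n-\la_n\be_n\,BP_Kx_n\big).
\]
So the step consists of two copies of \eqref{mgv} which exchange their evaluations of $B$, and only one of them sees the upper level. On polytopes, the estimates become two-sided.

\begin{corollary}\label{cor:matrix}
Let $\Gamma$ be as above and let $U$ and $V$ be polytopes. Suppose that $g(x^*,\cdot)$ is $\Lambda$-Lipschitz on $K$ for some $x^*\in S$. Then there is $\kappa>0$, depending only on the game and not used by Algorithm~\ref{alg}, such that
\[
\dist(\bar x,S_f)\leq\frac\delta\kappa,\qquad-\frac{\Lambda\delta}{\kappa}\leq G(\bar x)\leq\ep .
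\]
In particular, both $\dist(\bar x,S_f)$ and $|G(\bar x)|$ are $O(1/N)$ in Corollary~\ref{cor:rate}(i).
\end{corollary}

\begin{proof}
The gap $\theta$ is the maximum of the affine functions $\Phi(\cdot,w)$ over the vertices $w$ of $K$. By Hoffman's theorem \cite{Hof}, the distance to a non-empty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence $\theta\geq\kappa\dist(\cdot,S_f)$ on $K$ for some $\kappa>0$. Moreover,
\[
G(\bar x)\geq g(x^*,\bar x)\geq g(x^*,P_{S_f}\bar x)-\Lambda\dist(\bar x,S_f)\geq-\Lambda\dist(\bar x,S_f).
\]
The claim follows from Theorem~\ref{thm:main}.
\end{proof}

We close with a game to which Corollary~\ref{cor:matrix} applies but the usual geometric assumptions do not.

\begin{example}
Let $U=[-1,1]^2$, $V=[-1,1]$ and $\Gamma(x)=x_1x_3$, where $x'=(x_1,x_2)$ and $x''=x_3$. Then $Bx=(x_3,0,-x_1)$ and $S_f=\{0\}\times[-1,1]\times\{0\}$. Take $g(x,y)=\nu(y_2-x_2)$ with $\nu>0$, so that $S=\{x^*\}$ with $x^*=(0,-1,0)$.

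Since $Bx^*=0$, the weak sharpness inequality $\ip{Bx^*}{x-x^*}\geq c\dist(x,S_f)^q$ fails for all $c>0$ and $q\geq1$. For $p=(1,0,0)\in N_{S_f}(x^*)$ and $s>0$, the Fitzpatrick transform is
\[
\mathcal{F}_B(x^*,sp)=\sup_{y\in K}\big\{s\ip{p}{y}+\ip{By}{x^*-y}\big\}=s,
\]
while the support function satisfies $\sigma_{S_f}(sp)=0$. The summability condition of \cite{MGV} therefore requires
\[
\sum_n\la_n\be_n\Big[\mathcal{F}_B\Big(x^*,\frac{2p}{\be_n}\Big)-\sigma_{S_f}\Big(\frac{2p}{\be_n}\Big)\Big]=2\sum_n\la_n<\infty .
\]
The $n$-th step of \eqref{mgv} lowers the second coordinate by at most $\nu\la_n$. For any such schedule and any $\nu<1/\sum_n\la_n$, the iterates started at the origin stay away from $x^*$. On the other hand, $\theta(x)=|x_1|+|x_3|\geq\dist(x,S_f)$, so Corollary~\ref{cor:matrix} holds with $\kappa=1$ and $\Lambda=\nu$.
\end{example}

\end{document}
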